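# On the Limiting Behavior of Lyapunov Functions of Positive Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system that switches independently among finitely many positive matrices has, for each positive integer $p$, a canonical Lyapunov function for its $p$th mean. Its $p$th root is a norm, and we ask whether these norms converge as $p\to\infty$. First we give six explicit invertible positive $2\times2$ matrices with rational entries for which, under uniform switching, they do not. The oscillation is governed by a periodic function of $\log p$. Then we determine, in every dimension $d\ge2$, which compact sets of monotone norms can be approximated arbitrarily well by the limit points of a single system. They are exactly the sets that can be so approximated by the Barabanov norms of a single system, and we characterize them geometrically. Every pair of monotone norms qualifies, but not every triple does.

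## I. Introduction

Consider the switched system
$$\Sigma_\mu:\ x(k+1)=A_kx(k),$$
where the $A_k$ are drawn independently from a distribution $\mu$ on a finite set $\mathcal M$ of $d\times d$ matrices with positive entries. Ogura and Martin [1], [2] treat two aspects of such systems. One is a converse Lyapunov theorem, in which the Perron eigenvector of $E[A^{\otimes p}]$ yields a function $V_p$ of degree $p$ that certifies the exact growth rate of the $p$th mean. The other is a limit formula, going back to [3], [4] for finite sets: the $p$-radius $\rho(E[A^{\otimes p}])^{1/p}$ tends to the joint spectral radius $\hat\rho$ of $\mathcal M$.

So the growth rates converge. *Do the functions that certify them converge too?*

Every limit point of $V_p^{1/p}$ is a Barabanov norm [5] on the positive orthant. The answer is therefore yes when that norm is unique up to a factor; see [7], [8] for work on uniqueness. We know of no earlier study of the remaining case.

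The closest results concern zero-temperature limits in thermodynamic formalism. There, limit points of rescaled eigenfunctions are calibrated subactions, the analogue of Barabanov norms (see [9, Lemma 11]). Equilibrium states converge for locally constant potentials [10]. They can diverge for Lipschitz potentials designed scale by scale [11]–[13]. In the double-well class of [13], divergence requires the barrier between the wells to vanish. These constructions do not apply to a switched system, which has only finitely many parameters.

We first show that finitely many parameters suffice. Our example has rational data and two wells separated by a positive barrier. Its oscillation comes from a lacunary series studied by Hardy [14]. It follows that matrix equilibrium states need not have a zero-temperature limit.

Then we show that, up to an arbitrarily small error, the Barabanov equation is the only restriction on which norms can occur together as limit points. The idea of exploiting sensitivity to parameters at low temperature is due to Coronel and Rivera-Letelier [12]. Here it must work in a fixed finite-dimensional family, and we achieve this by combining oscillations with incommensurable periods.

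Section II collects facts about Lyapunov and Barabanov norms. The example is in Section III and the characterization is in Section IV.

### A. Mathematical Preliminaries

Let $K=\mathbb R^d_+$ and $\mathbf 1=(1,\dots,1)^\top$. Inequalities and absolute values are entrywise. A norm $N$ is *monotone* if $|x|\le|x'|$ implies $N(x)\le N(x')$. We compare monotone norms, up to scalar factors, by
$$\operatorname{dist}(N,N')=\log\Big(\max_{x\ne0}\frac{N(x)}{N'(x)}\cdot\max_{x\ne0}\frac{N'(x)}{N(x)}\Big).$$

We describe $\mu$ by positive weights $w_M$ proportional to the probabilities. A word $S$ in the matrices also denotes their product. Its length is $|S|$, and $w_S$ is the product of its weights.

Besides the Perron–Frobenius theorem we use two classical facts.

1. A positive matrix strictly contracts Hilbert's projective metric [15]. Since the entries of products from $\mathcal M$ are uniformly comparable, every nonzero limit of such products with lengths tending to infinity is positive and has rank one.
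2. If $L_0,L_1$ are positive matrices, then $\log\rho(L_0+e^sL_1)$ is convex in $s$ [16].

## II. Lyapunov Norms and Barabanov Norms

Let $\lambda$ and $f$ be the Perron root and the left Perron vector of $L=\sum_M w_MM^{\otimes p}$. Put
$$V_p(x)=f^\top|x|^{\otimes p},\qquad N_p=V_p^{1/p},$$
normalized by $V_p(\mathbf 1)=1$. Then
$$\sum_Mw_MV_p(Mx)=\lambda V_p(x)\qquad(x\in K).\tag{1}$$
This is the function constructed in [1] for the cone $K$. Rescaling all weights, or all matrices, does not change it. In particular, each system below can be rescaled to be stable in every mean.

**Definition II.1.** We call $N_p$ the $p$th *Lyapunov norm* of $\Sigma_\mu$. A monotone norm $N$ is a *Barabanov norm* of $\mathcal M$ if $\max_MN(Mx)=\hat\rho N(x)$ for all $x\in K$.

The following facts are standard in substance.

**Lemma II.2.**

1. $N_p$ is a monotone norm.
2. Let $W$ be continuous, homogeneous of degree $p$, and positive on $K\setminus\{0\}$. If $W$ satisfies (1) with some constant in place of $\lambda$, then $W$ is a multiple of $V_p$ on $K$.
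3. Every subsequence of $(N_p)$ has a further subsequence converging locally uniformly to a Barabanov norm, and $\lambda^{1/p}\to\hat\rho$. This remains true if the weights vary with $p$ in a compact subset of $(0,\infty)$.

*Proof.* On $K$, the function $V_p$ is a multiple of $\lim_k\lambda^{-k}\sum_{|S|=k}w_S(\mathbf 1^\top Sx)^p$. Minkowski's inequality gives 1).

In 2), $W$ is comparable to $V_p$, so iteration shows that the constant is $\lambda$. The sets of directions where $W/V_p$ is maximal and minimal are closed and invariant under each $M$. Both therefore contain the Perron direction of a fixed $M$, and the ratio is constant.

For 3), the bound $N_p\le\|\cdot\|_\infty$ gives a subsequence converging to a monotone seminorm $N$ with $N(\mathbf 1)=1$. Taking $p$th roots in (1) gives $\max_MN(Mx)=\varrho N(x)$ on $K$, where $\varrho=\lim\lambda^{1/p}>0$. Positivity of the matrices makes $N$ a norm. Iterating at $x=\mathbf 1$ gives $\varrho=\hat\rho$. ∎

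Different Barabanov norms of one set are tied together as follows.

**Definition II.3.** A set $\mathcal N$ of monotone norms is *compatible* if, for every $N\in\mathcal N$ and $x\in K\setminus\{0\}$, there are $u,v,\zeta\in K$ such that
$$u^\top v=1,\qquad N(v)\,\zeta^\top x=N(x),\tag{2}$$
$$N'(v)\max(u^\top x',\zeta^\top x')\le N'(x')\qquad(N'\in\mathcal N,\ x'\in K).\tag{3}$$

Thus the projection $vu^\top$ and the map $v\zeta^\top$ are nonexpansive in all the norms, and the latter preserves the $N$-length of $x$. The next proof uses the limit semigroup argument of Wirth [6].

**Lemma II.4.** The set of Barabanov norms of $\mathcal M$ is compatible.

*Proof.* Rescale so that $\hat\rho=1$. Then products are bounded. Choose $S_k=M_k\cdots M_1$ with $N(S_kx)=N(x)$ for all $k$. Take $k_i$ with $k_{i+1}-k_i\to\infty$ and $S_{k_i}\to S$. Let $\Pi$ be a limit point of $M_{k_{i+1}}\cdots M_{k_i+1}$.

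Then $\Pi S=S\ne0$, and both matrices are positive of rank one. Hence $S=v\zeta^\top$ and $\Pi=vu^\top$ with $u^\top v=1$. Both are nonexpansive in every Barabanov norm, and $N(Sx)=N(x)$. ∎

## III. Oscillation of Lyapunov Norms

Let $J$ be the matrix exchanging the two coordinates, and put
$$A=\begin{bmatrix}0.901&0.297\\0.297&0.109\end{bmatrix},\qquad B(c)=0.09\begin{bmatrix}9.3-30c&2.1-10c\\3.1+90c&0.7+30c\end{bmatrix},$$
$$\mathcal M_0=\{A,\,B(10^{-3}),\,B(10^{-5})\},\qquad \mathcal M_1=J\{A,\,B(10^{-2}),\,B(10^{-6})\}J.$$
These six matrices are positive. They are invertible, since $\det A=0.01$ and $\det B(c)=0.81c$. Define
$$H(s)=\sum_{\ell\in\mathbb Z}\big(e^{-s10^{-2\ell-1}}-e^{-s10^{-2\ell}}\big)-\tfrac12\qquad(s>0).$$
Telescoping gives $H(10s)=-H(s)$. The summands are positive, so $H(3)>e^{-0.3}-e^{-3}-\frac12>0$.

**Theorem III.1.** Let $\mu$ be uniform on $\mathcal M_0\cup\mathcal M_1$, and let $v_0=(3,1)^\top$, $v_1=(1,3)^\top$. For each $\eta>0$ and all sufficiently large $p$,
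$$H(p)\ge\eta\ \Longrightarrow\ N_p(v_1)<0.89\,N_p(v_0),$$
$$H(p)\le-\eta\ \Longrightarrow\ N_p(v_0)<0.89\,N_p(v_1).$$
In particular, the two inequalities eventually alternate along $p=3\cdot10^n$. No normalization of $N_p$ converges to a norm.

We need two lemmas. The first isolates Hardy's oscillation. For $0<\theta\le1/100$ and $s>0$, put
$$\psi_\theta(s)=\sum_{\ell\ge0}(1-e^{-s\theta^\ell})-\sum_{\ell<0}e^{-s\theta^\ell}-\frac{\log s}{\log(1/\theta)}.$$

**Lemma III.2.** The function $\psi_\theta$ is continuous and nonconstant, and $\psi_\theta(\theta s)=\psi_\theta(s)$. For $\theta=1/100$ we have $\psi_\theta(s)-\psi_\theta(s/10)=H(s)$.

Moreover, let $0<c\le1/4$, $\tau_\ell=c\theta^\ell$, and $\tau_\ell\le\tilde\tau_\ell\le\tau_\ell+8\tau_\ell^2$. If $z=z_p>1$ and $p(z-1)\to0$, then
$$\sum_{\ell\ge0}z^{-\ell-1}e^{-p\tilde\tau_\ell}=\frac1{z-1}-\frac{\log(cp)}{\log(1/\theta)}-\psi_\theta(cp)+o(1).\tag{4}$$

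*Proof.* The series converge locally uniformly, and shifting the index gives periodicity. Also
$$\psi_\theta(s)-\psi_\theta(\sqrt\theta s)=\sum_{\ell\in\mathbb Z}\big(e^{-s\theta^{\ell+1/2}}-e^{-s\theta^\ell}\big)-\tfrac12,$$
which is positive at $s=3$. This proves the first assertions.

The left side of (4) equals $(z-1)^{-1}-\sum_\ell z^{-\ell-1}(1-e^{-p\tilde\tau_\ell})$. Replacing $z^{-\ell-1}$ by $1$ in this sum changes it by at most
$$3p(z-1)\sum_\ell(\ell+1)\tau_\ell=o(1).$$
Replacing $\tilde\tau_\ell$ by $\tau_\ell$ then changes it by at most
$$\sum_\ell8p\tau_\ell^2e^{-p\tau_\ell}\le8p^{-1/2}\sum_\ell\tau_\ell^{1/2}=o(1).$$
Finally, $\sum_{\ell<0}e^{-cp\theta^\ell}\to0$. ∎

Give each of the six matrices weight one. Let $L_j=\sum_{M\in\mathcal M_j}M^{\otimes p}$ and $\lambda_j=\rho(L_j)$. In the rest of this section, $a=0.9$ and $\theta=1/100$.

**Lemma III.3.** We have $\lambda_j\to1$ and $\lambda_0-\lambda_1=4a^{2p}(H(p)+o(1))$.

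*Proof.* Put $u=(0.3,0.1)^\top$ and $x(t)=(3-10t,\,1+30t)^\top$. Then $x(0)=v_0$, $u^\top x(t)=1$, and
$$Ax(t)=x(\theta t),\qquad B(c)x(t)=a(1-t)\,x\Big(\frac c{1-t}\Big).\tag{5}$$
Conjugation by $J$ does not affect $\lambda_1$, so consider a set $\{A,B(c'),B(c'')\}$. Its Perron root is the infimum of those $z>1$ for which
$$\sum_Sz^{-|S|}(u^\top Sv_0)^p\tag{6}$$
converges.

Suppose that $S$ applies $B(c_1),\dots,B(c_k)$ in this order, with $\ell_i$ copies of $A$ after $B(c_i)$. Initial copies of $A$ fix $v_0$. Put $\tau_i=c_i\theta^{\ell_i}$, $t_0=0$, and $t_i=\tau_i/(1-t_{i-1})$. By (5),
$$u^\top Sv_0=a^k\prod_{i<k}(1-t_i).$$
Induction gives $\tau_i\le t_i\le2\tau_i\le1/2$. We also have $t_i=\tau_i+t_it_{i-1}$ and $t_i\le-\log(1-t_i)\le t_i+t_i^2$. Hence
$$\sum_{i=1}^k\tau_i\le-\sum_{i=1}^k\log(1-t_i)\le\sum_{i=1}^k(\tau_i+8\tau_i^2).$$

For $\beta\in\{0,8\}$ define
$$R_\beta(z)=a^p\sum_{c\in\{c',c''\}}\sum_{\ell\ge0}z^{-\ell-1}e^{-p(c\theta^\ell+\beta c^2\theta^{2\ell})}.$$
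The series (6) lies between $\frac z{z-1}\sum_kR_8(z)^k$ and $\frac{2^pz}{z-1}\sum_kR_0(z)^k$. Each $R_\beta$ decreases from $\infty$ to $0$ on $(1,\infty)$. So $\lambda_j$ lies between the roots of $R_8=1$ and $R_0=1$.

Both roots satisfy $z-1\le2a^p$, so (4) applies to them and gives
$$\frac2{\lambda_j-1}=a^{-p}+\frac{\log(c'c''p^2)}{\log100}+\psi_\theta(c'p)+\psi_\theta(c''p)+o(1).$$
In particular $\lambda_j-1\sim2a^p$. For both $j$ we have $c'c''=10^{-8}$. The periodic terms add up to $2\psi_\theta(p/10)$ for $j=0$ and to $2\psi_\theta(p)$ for $j=1$. Subtracting the two expansions proves the lemma. ∎

It remains to show that this exponentially small difference controls the shape of $N_p$.

*Proof of Theorem III.1.* Put $u_j=J^ju$, $X_j=\{J^jx(t):|t|\le1/70\}$, and $\kappa=5/7$.

The vector $x(t)$ lies in $K$ exactly when $-1/30\le t\le0.3$. Hence, by (5), every matrix in $\mathcal M_j$ maps $K$ into the cone over $X_j$. Moreover,
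$$u^\top A=u^\top,\qquad u^\top B(c)=(0.279,\,0.063)\le0.93\,u^\top,$$
and $u^\top Jx(t)=0.6+8t\le\kappa$ for $|t|\le1/70$.

Write a trajectory starting in $X_j$ as $s_kx_k$, with $s_0=1$ and $x_k\in X_0\cup X_1$. A step from $X_i$ multiplies $s_k$ by

- $1$, if it uses $J^iAJ^i$;
- at most $0.93$, if it uses another member of $\mathcal M_i$;
- at most $\kappa$, if it uses a member of $\mathcal M_{1-i}$.

Thus $\hat\rho=1$. A trajectory along which a Barabanov norm $N$ is constant must eventually use only one matrix $J^iAJ^i$. It converges to $sv_i$, where $s\le1$, and $s\le\kappa$ if $i\ne j$. Such a trajectory starts at every point, so
$$\max_{X_j}N\le\max\big(N(v_j),\,\kappa N(v_{1-j})\big).\tag{7}$$

The right Perron vector of $L_j$ is a limit of multiples of $L_j^kv_j^{\otimes p}$. After normalization by $u_j^{\otimes p}$, it equals $\int x^{\otimes p}d\pi_j(x)$ for a probability measure $\pi_j$ on $X_j$, depending on $p$. Pairing it with $f^\top(L_0+L_1)=\lambda f^\top$ gives
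$$(\lambda-\lambda_j)\int V_p\,d\pi_j=\sum_{M\in\mathcal M_{1-j}}\int V_p(Mx)\,d\pi_j(x).\tag{8}$$

Take any sequence $p\to\infty$ with $H(p)\ge\eta$. Pass to a subsequence along which $N_p\to N$ and $(\lambda-\lambda_j)^{1/p}\to\delta_j$ for $j=0,1$. For each fixed $k$,
$$\lambda_j^k\int V_p\,d\pi_j\ge\int V_p(J^jA^kJ^jx)\,d\pi_j(x).$$
Since $J^jA^kJ^jx\to v_j$ uniformly on $X_j$, we get $\liminf(\int V_p\,d\pi_j)^{1/p}\ge N(v_j)$. Now (7) and (8) yield
$$\delta_jN(v_j)\le\kappa\max\big(N(v_{1-j}),\,\kappa N(v_j)\big).\tag{9}$$

Since $\lambda\ge\lambda_0$, Lemma III.3 gives $\delta_1\ge a^2>\kappa^2$. By (9),
$$N(v_1)\le(\kappa/a^2)N(v_0)<0.89\,N(v_0).$$
This proves the first implication. Exchanging the indices proves the second. ∎

The theorem has two corollaries. Let $r$ be the right Perron vector of $L$. The *matrix equilibrium state* $m_p$ is the shift-invariant measure that gives a word $S$ the mass $\lambda^{-|S|}f^\top S^{\otimes p}r/f^\top r$. This mass is comparable to $\lambda^{-|S|}\|S\|^p$, so $m_p$ is the Gibbs measure of Feng and Lau [17].

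**Corollary III.4.** For the six matrices above, the $m_p$-probability that a given letter belongs to $\mathcal M_1$ tends to $0$ along $p=3\cdot10^{2n}$ and to $1$ along $p=3\cdot10^{2n+1}$. Hence $m_p$ has no weak limit.

*Proof.* This probability is the derivative at $0$ of the convex function $s\mapsto\log\rho(L_0+e^sL_1)$. Let $p=3\cdot10^{2n}$ and $s=0.7^p$. Giving $\mathcal M_1$ the weight $e^s$ changes $\lambda_1$ by $o(a^{2p})$, so the preceding proof still applies.

Inequality (9) with $j=0$ then gives $\delta_0\le\kappa^2/a^2<0.64$. Thus $\rho(L_0+e^sL_1)\le\lambda_0+0.64^p$ for large $p$. Since $\rho(L_0+L_1)\ge\lambda_0\ge1$, convexity bounds the derivative by $(0.64/0.7)^p$. The other sequence is symmetric. ∎

If zero entries are allowed, the oscillation can be made independent of the probabilities.

**Corollary III.5.** There is a pair of nonnegative $26\times26$ matrices with the following property for every choice of probabilities $\alpha,1-\alpha\in(0,1)$. For each $p$, equation (1) has, for some constant $\lambda$, a continuous solution $W_p$ that is homogeneous of degree $p$ and positive on $K\setminus\{0\}$. For no choice of these solutions does $W_p^{1/p}$ converge on $K$ to a norm.

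*Proof.* Label the six matrices by the binary words of length four with two ones. Take one copy of $\mathbb R^2$ for each of the 13 proper prefixes, including the empty one. For $i=0,1$, let $D_i$ act on the copy labelled $s$ as follows. If $si$ is a proper prefix, it maps identically to that copy. If $si$ is a label, it maps by the labelled matrix to the copy of the empty word. Otherwise it maps to zero.

Apply (1) four times on the copy of the empty word. Every label has probability $\alpha^2(1-\alpha)^2$, so Lemma II.2 shows that $W_p$ is a multiple of $V_p$ there. Theorem III.1 excludes convergence.

For existence, let $\gamma^4=\alpha^2(1-\alpha)^2\rho(L_0+L_1)$ with $\gamma>0$, and let $W^{(0)}=W^{(4)}=V_p$. On the sum of the copies with prefixes of length $k=3,2,1$, define
$$W^{(k)}=\gamma^{-1}\big(\alpha W^{(k+1)}\circ D_0+(1-\alpha)W^{(k+1)}\circ D_1\big).$$
The sum of $W^{(0)},\dots,W^{(3)}$, each evaluated on its own component, solves (1) with constant $\gamma$. It is positive because every prefix extends to a label. ∎

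## IV. Characterization of Limit Points

We now determine how different the limit points of one system can be.

**Theorem IV.1.** Let $d\ge2$, and let $\mathcal N$ be a nonempty set of monotone norms on $\mathbb R^d$ that is compact for dist. The following are equivalent.

1. For every $\epsilon>0$ there is a finitely supported distribution on positive matrices such that each member of $\mathcal N$ is within $\epsilon$ of a limit point of its Lyapunov norms.
2. For every $\epsilon>0$ there is a finite set of positive matrices such that each member of $\mathcal N$ is within $\epsilon$ of one of its Barabanov norms.
3. $\mathcal N$ is compatible.

**Corollary IV.2.** Let $d\ge2$ and $\epsilon>0$. Any two monotone norms on $\mathbb R^d$ are within $\epsilon$ of limit points of the Lyapunov norms of a single system with finitely many positive modes.

*Proof.* Let $N$ be either norm and $N'$ the other. Choose $v\in K$ maximizing $N/N'$, with $N(v)=1$. Then $N'(v)N\le N'$. Nonnegative supporting functionals $u$ and $\zeta$ of $N$ at $v$ and $x$ satisfy (2) and (3). ∎

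**Example IV.3.** The corollary fails for three norms. On $\mathbb R^2_+$ take $N=x_1+x_2$, $N'=x_1+2x_2$, and $N''=2x_1+x_2$. Suppose (2) and (3) hold at $x=(\frac12,\frac12)^\top$, and scale so that $N(v)=1$. Then $\zeta^\top x=1$, so $N'(v)\le3/2$ and $N''(v)\le3/2$. This forces $v=x$. By (3), $u$ supports all three norms, up to factors, at this interior point, which is impossible.

Two implications of the theorem follow from Section II.

*Proof of 1) ⇒ 2) ⇒ 3).* The first is Lemma II.2. For the second, fix $N\in\mathcal N$ and $x$. Apply Lemma II.4 to a Barabanov norm within $\epsilon$ of $N$, and scale so that $\mathbf 1^\top v=1$. Then $u^\top v=1$, and the other relations in (2) and (3) hold for $\mathcal N$ up to a factor $e^{\epsilon}$. They bound $u$ and $\zeta$, so we can pass to a limit as $\epsilon\to0$. ∎

For the remaining implication we reduce $\mathcal N$ to finite data. A *frame* consists of positive vectors $u_i,v_i$ with $u_i^\top v_i=1$ and finite sets $Z_i$ of positive vectors, for $1\le i\le r$. A positive vector $y\in\mathbb R^r$ is *admissible* if
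$$y_j\zeta^\top v_i<y_i\quad(\text{all }i,j,\ \zeta\in Z_j),\qquad y_ju_j^\top v_i<y_i\quad(i\ne j).\tag{10}$$
Its norm is
$$F_y(x)=\max_i\ \max_{\xi\in Z_i\cup\{u_i\}}y_i\,\xi^\top|x|.$$

**Lemma IV.4.** Let $\mathcal N$ be finite and compatible, and let $\eta>0$. There is a frame such that each $N\in\mathcal N$ is within $3\eta$ of $F_y$ for some admissible $y$.

*Proof.* By compactness of the simplex, finitely many triples $(u,v,\zeta)$ from Definition II.3 suffice to give $\max N(v)\zeta^\top x\ge e^{-\eta}N(x)$ for all $N\in\mathcal N$ and $x\in K$. Scale them so that $\mathbf 1^\top v=1$, and list the distinct vectors $v$ as $v_1,\dots,v_r$. For each $v_i$, keep one associated $u_i$ and the set $Z_i$ of all associated $\zeta$. To $N$ assign $y_i=N(v_i)$.

By (3), the inequalities (10) hold weakly and $F_y\le N$. Multiply each $Z_i$ by $e^{-\eta}$, and set to zero the entries of $u_i$ outside the support of $v_i$. Now the first inequalities in (10) are strict and $\operatorname{dist}(F_y,N)\le2\eta$. All later changes will be small enough to preserve this strictness and keep the distance below $3\eta$.

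First perturb the vectors $\zeta$ to be positive. Next, for $\alpha<1$ close to $1$, make the entrywise substitution
$$v_i'=v_i^\alpha,\qquad u_i'=u_iv_i^{1-\alpha},\qquad y'=y^\alpha.\tag{11}$$
It preserves $u_i^\top v_i=1$. Jensen's inequality gives
$$u_j'^\top v_i'=\sum_{k:\,u_{jk}>0}u_{jk}v_{jk}\Big(\frac{v_{ik}}{v_{jk}}\Big)^\alpha\le(u_j^\top v_i)^\alpha\le\frac{y_i'}{y_j'}.$$
Equality throughout requires $v_i$ to be a positive multiple of $v_j$ on the support of $u_j$. We may therefore replace all zero entries of the $v_i'$ by a small positive number. This affects no equality and preserves the strict inequalities.

Now drop the primes and replace $(u_i,v_i)$ by $(Tu_i,T^{-1}v_i)$, where $T=I+t\mathbf 1\mathbf 1^\top$ and $t>0$ is small. All vectors become positive, and the products $u_j^\top v_i$ are unchanged. The $v_i$ are still pairwise nonproportional. A second application of (11) therefore makes the remaining inequalities in (10) strict. ∎

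The next proposition is the main step. For each large $p$ we choose the desired eigenvector first and solve for the weights that produce it. Oscillation makes these weights dense in an open set, and Baire's theorem then gives one choice that works infinitely often.

**Proposition IV.5.** Let $d\ge2$ and $\eta>0$, and let $Y$ be a finite set of admissible vectors for a frame. There is a finitely supported distribution on positive matrices such that, for every $y\in Y$, we have $\operatorname{dist}(N_p,F_y)<\eta$ for infinitely many $p$.

*Proof.* **Step 1: the matrices.** Choose $\chi\in(0,1)$ such that every left side in (10) is at most $\chi y_i$, for all $y\in Y$. Choose $a<1$ with $a^{28}>\chi$ and $3\log(1/a)<\eta$.

Since $d\ge2$, there are arbitrarily small vectors $m_i,n_i$ with
$$u_i^\top n_i=m_i^\top v_i=0,\qquad c_i:=m_i^\top n_i\in(0,1/4].$$
Put
$$A_i=\theta_iI+(1-\theta_i)v_iu_i^\top,\qquad B_i=a(v_i+n_i)(u_i-m_i)^\top,\qquad C_i=av_i(u_i-m_i)^\top.$$
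Take $m_i$, $n_i$, and $\theta_i\in(0,1/100]$ so small that $A_i$, $B_i/a$, and $C_i/a$ lie between $av_iu_i^\top$ and $a^{-1}v_iu_i^\top$. Arrange also that the numbers $1/\log(1/\theta_i)$ are linearly independent over $\mathbb Q$.

Choose $h>0$ so small that $\omega_i=h\log(1/\theta_i)<1$ for all $i$. Let $\mathcal G_i$ consist of $A_i,B_i,C_i$ with weights $1,\omega_i,1-\omega_i$. Our system consists of

- the groups $\mathcal G_i$;
- the matrices $v_i\zeta^\top$, for $\zeta\in Z_i$, with weight $1$;
- the matrices $a^2v_iu_i^\top$, with weights $\sigma_i>0$ to be chosen.

Let $L'$ be the part of $L$ coming from the first two items. It does not depend on $\sigma$.

**Step 2: one group.** Choose a constant $b$ so large that the functions
$$\phi_i(s)=b+h\log c_i+\omega_i\psi_{\theta_i}(c_is)$$
are positive. For large $p$, define $z>1$ by
$$(z-1)^{-1}=a^{-p}+h\log p-b.$$
Let $G_i=\sum_Sw_Sz^{-|S|-1}(u_i^\top Sv_i)^p$, summed over all words in $\mathcal G_i$, including the empty word.

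Split a word at its letters $B_i$ and $C_i$. We have
$$(u_i-m_i)^\top A_i^\ell(v_i+n_i)=1-c_i\theta_i^\ell,$$
and this product equals $1$ if $m_i$ or $n_i$ is omitted. Therefore
$$G_i=\frac1{z-1}+\frac{a^p}{(z-1)^2}\sum_{k\ge0}R_i^k,$$
where
$$R_i=a^p\Big(\frac{1-\omega_i}{z-1}+\omega_i\sum_{\ell\ge0}z^{-\ell-1}(1-c_i\theta_i^\ell)^p\Big).$$
Apply (4) with $\tilde\tau_\ell=-\log(1-c_i\theta_i^\ell)$. The terms in $\log p$ cancel, leaving $1-R_i=a^p(\phi_i(p)+o(1))$. Hence
$$G_i=\frac{a^{-2p}}{\phi_i(p)+o(1)}.\tag{12}$$

**Step 3: interaction between groups.** For $y\in Y$, put
$$f^\top=\sum_jy_j^p(u_j^{\otimes p})^\top\sum_{k\ge0}z^{-k-1}(L')^k.$$
We claim that this series converges for large $p$ and that
$$f^\top v_i^{\otimes p}=y_i^p\,(G_i+o(1)).\tag{13}$$

Expand the left side over $j$ and over words. The terms with $j=i$ and a word in $\mathcal G_i$ contribute $y_i^pG_i$.

To bound the other terms, cut each word into segments. A segment is either a single letter $v_l\zeta^\top$ or a maximal nonempty run within one group $\mathcal G_l$. Comparing the first and last letters of a run $S$ with multiples of $v_lu_l^\top$ shows that $S$ lies between $a^2sv_lu_l^\top$ and $a^{-2}sv_lu_l^\top$ for some $s>0$. Thus $S\le a^{-4}(u_l^\top Sv_l)v_lu_l^\top$. By (12), for large $p$,
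$$\sum_{\text{runs }S\text{ in }\mathcal G_l}w_Sz^{-|S|}S^{\otimes p}\le a^{-7p}(v_lu_l^\top)^{\otimes p}.$$
So each segment can be replaced by one of finitely many matrices $v_l\xi^\top$, with $\xi\in Z_l\cup\{u_l\}$, at the cost of a factor $a^{-7p}$. Let $Q$ be the number of these matrices.

After this replacement and division by $y_i^p$, a term with $k$ segments is the $p$th power of a product of $k+1$ ratios $y_{l'}\xi^\top v_l/y_l$. There is one ratio at the input of each segment and one at the end. All are at most $1$.

By (10), an input ratio is at most $\chi$ unless its segment is a run that comes first or follows a letter $v_l\zeta^\top$. Hence, of any two consecutive segments, at least one has input ratio at most $\chi$. Also, every term with $k\le1$ not counted in $G_i$ has a ratio at most $\chi$. The product of the ratios is therefore at most
$$\chi^{\max(1,\lfloor k/2\rfloor)}\le\chi^{(k+1)/4}.$$
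The terms not counted in $G_i$ thus contribute at most
$$r\sum_{k\ge0}(Qa^{-7p})^k\chi^{(k+1)p/4},$$
which tends to $0$ because $\chi<a^{28}$. This proves (13). Since $v_i>0$, it also proves convergence.

**Step 4: the weights.** Define
$$\sigma_i(p,y)=\frac{y_i^p}{a^{2p}\,f^\top v_i^{\otimes p}}.$$
By (12) and (13),
$$\sigma_i(p,y)=\phi_i(p)+o(1).\tag{14}$$
The definition of $f$ gives
$$zf^\top=f^\top L'+\sum_iy_i^p(u_i^{\otimes p})^\top=f^\top\Big(L'+\sum_i\sigma_i(p,y)(a^2v_iu_i^\top)^{\otimes p}\Big).$$
Thus $f$ is the Perron vector of the system with weights $\sigma(p,y)$.

Put $\tilde N(x)=a^2(f^\top|x|^{\otimes p})^{1/p}$, a multiple of its $p$th Lyapunov norm. By (12) and (13), $\tilde N(v_i)\to y_i$. The weights are bounded above and away from zero, so (1) gives
$$\tilde N(x)=(1+o(1))\max_M\tilde N(Mx)$$
uniformly on $K$. Every matrix of the system lies between $a^2v_i\xi^\top$ and $a^{-1}v_i\xi^\top$ for some $i$ and some $\xi\in Z_i\cup\{u_i\}$, and every such pair occurs. Hence, for large $p$,
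$$\operatorname{dist}(\tilde N,F_y)\le3\log(1/a)+o(1)<\eta.\tag{15}$$

**Step 5: one choice of weights.** By Lemma III.2, the open box $\Omega=\prod_i(\min\phi_i,\max\phi_i)$ is nonempty. For $y\in Y$ and $n\ge1$, let $U_{y,n}$ be the set of $\sigma\in\Omega$ for which $\operatorname{dist}(N_p,F_y)<\eta$ for some $p\ge n$. It is open, because the Perron vector depends continuously on $\sigma$.

By Kronecker's theorem, every forward half of the line $t\mapsto(t/\log(1/\theta_i))_i$ is dense in $\mathbb R^r/\mathbb Z^r$. Since $\log(p+1)-\log p\to0$, the vectors $(\phi_i(p))_i$ accumulate at every point of $\Omega$ as the integer $p$ tends to infinity. By (14) and (15), $U_{y,n}$ is dense in $\Omega$.

Baire's theorem gives a point $\sigma\in\bigcap_{y,n}U_{y,n}$. Normalizing the weights gives the required distribution. ∎

*Proof of 3) ⇒ 1) in Theorem IV.1.* Choose a finite $\eta$-net in $\mathcal N$. It is compatible, so Lemma IV.4 and Proposition IV.5 apply. By Lemma II.2, each of the resulting norms $F_y$ is within $\eta$ of a limit point of $(N_p)$. Every member of $\mathcal N$ is then within $5\eta$ of a limit point. Take $5\eta<\epsilon$. ∎

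**Remark IV.6.** The systems in this section have some rank-one modes, and their probabilities are not explicit. The theorem says which norms can occur together among the limit points, up to an arbitrarily small error. It does not prescribe the exact limit set.

## V. Conclusion

The convergence of the $p$-radius to the joint spectral radius does not extend to the associated Lyapunov functions. Six rational positive $2\times2$ matrices already make these functions, and the matrix equilibrium states, oscillate indefinitely. In every dimension $d\ge2$, compatibility determines which monotone norms can be approximated together by limit points. Whether fewer positive $2\times2$ matrices can oscillate under uniform switching remains open.
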